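# Linear-Time Rounding and Constant-Factor Switch Minimization for Constrained Mixed-Integer Optimal Control on Equidistant Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rounding step of the combinatorial integral approximation under vanishing constraints, for $M$ controls on an equidistant grid with $N$ intervals. Bestehorn and Kirches compute a binary control with integral control deviation at most one mesh size in time $\mathcal O(NM\sqrt{N+M})$, with no guarantee on its switching behavior. We obtain the same deviation deterministically in $\mathcal O(NM)$ arithmetic operations. The resulting control has at most five times as many constant segments as any control obeying this bound. For an arbitrary prescribed deviation $\theta$, we give a polynomial-time algorithm that respects $\theta$ and the vanishing constraints exactly, whenever this is possible, and minimizes the number of switches up to a large absolute constant factor. Switching costs in $[1,\rho]$ can therefore be minimized up to a factor $\mathcal O(\rho)$. If $M$, $\theta$ and $\rho$ are part of the input and $\mathcal P\neq\mathcal{NP}$, then the number of switches admits no approximation scheme, and the exponent of $\rho$ cannot be lowered.

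**Key words.** Mixed-integer optimal control, vanishing constraints, switching costs, approximation algorithms

**AMS subject classifications.** 49M25, 68W25, 90C11, 90C27, 90C60

## 1. Introduction

A Mixed-Integer Optimal Control Problem (MIOCP) with state-control constraints and switching costs has the form

$$
\inf_{y,v}\ J(y)+C(v)\quad\text{s.t.}\quad \dot y=f(y,v),\quad y(0)=y_0,\quad v(t)\in\{v_1,\dots,v_M\},\quad 0\le c(y,v).
$$

The combinatorial integral approximation [13] solves a convexified relaxation and rounds the relaxed control $\alpha$ to a binary control $\omega$. The state error is governed by the *integral control deviation* between $\alpha$ and $\omega$, which is required to be at most $\theta$ mesh sizes. The inequality constraint becomes a vanishing constraint: $\omega$ may use a control only where $\alpha$ gives it positive weight [11].

The main theorem of Bestehorn and Kirches [4, Theorem 4.4] solves this rounding problem on equidistant grids for $\theta=1$ in time $\mathcal O(NM\sqrt{N+M})$. They also show that $1$ is the smallest bound valid for all instances. The existence of such a rounding goes back to Tijdeman [15]; see the discussion in [10]. It fails on general grids [2].

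General-purpose tools improve the runtime up to logarithmic terms. Flow rounding [8] needs $\mathcal O(NM\log(NM))$ operations. A perfect matching in the support of a doubly stochastic matrix of order $n$ can be found in expected time $\mathcal O(n\log^2n)$ after linear preprocessing [7]. Deterministic linear time is known without vanishing constraints [10], and with them for the weaker bound $\lfloor M/2\rfloor$ [11].

None of these results bounds the number of switches. Switches can be minimized by a shortest path method whose runtime is exponential in $M$ [3]. Bounds on the deviation under a given switching budget are studied in [14], and related scheduling problems with changeover costs are $\mathcal{NP}$-hard [5]. Unrestricted sequence dependent costs cannot be approximated within any constant factor unless $\mathcal P=\mathcal{NP}$ [4, Corollary 6.3]. To our knowledge, no polynomial-time constant-factor approximation was available for variable $M$, even when all switches cost the same.

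*Table 1. Rounding under vanishing constraints on an equidistant grid. A run is a maximal constant segment.*

| Method | Deviation | Switching guarantee | Runtime |
|---|---|---|---|
| Sum-up rounding [11] | $\lfloor M/2\rfloor$ | none | $\mathcal O(NM)$ |
| Matching [4] | $1$ | none | $\mathcal O(NM\sqrt{N+M})$ |
| Flow rounding [8] | $1$ | none | $\mathcal O(NM\log(NM))$ |
| Shortest paths [3] | any feasible $\theta$ | optimal | exponential in $M$ |
| **Theorem 3.3** | $1$ | factor $5$ in the number of runs | $\mathcal O(NM)$ |
| **Corollary 5.2** | any feasible $\theta$ | constant factor in the number of switches | polynomial |

### 1.1. Contribution

All results concern equidistant grids.

We strengthen [4, Theorem 4.4] in two respects at once. The runtime becomes linear in the size of $\alpha$, and the number of runs is within a factor $5$ of the optimum for $\theta=1$ (Theorem 3.3).

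For a general tolerance $\theta\ge1$, that algorithm has ratio $1+4\theta$. Our main result removes the dependence on $\theta$ without relaxing any constraint (Theorem 5.1 and Corollary 5.2). It holds for arbitrary lower and upper bounds on the accumulated activations. The algorithm solves linear programs, and its approximation constant is large. We have not optimized this constant.

Theorem 6.1 shows that, unless $\mathcal P=\mathcal{NP}$, some constant loss is unavoidable, and that the resulting ratio $\mathcal O(\rho)$ for costs in $[1,\rho]$ has the best exponent.

Several tools are borrowed. Canceling all cycles through a new vertex in one tree traversal is an idea from Kang and Payor [8]. Our relaxation is a configuration program as in [1], and counting tight constraints at a vertex is standard in iterative rounding [9]. The principal new ingredient is Theorem 4.6, which turns separate distributions of trajectories, one for each control, into one schedule with few switches.

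### 1.2. Structure of the Remainder

Section 2 states the rounding problems. Section 3 contains the linear-time algorithm. Section 4 develops a rounding procedure in continuous time, which Section 5 applies to switch minimization. Section 6 proves the hardness results, and Section 7 concludes.

### 1.3. Notation

We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The measure of $\Omega\subset\mathbb R$ is $|\Omega|$, and finitely many points are ignored when such sets are compared. A dyadic interval has the form $[j2^k,(j+1)2^k]$ with $j,k\in\mathbb Z$. Constants in $\mathcal O(\cdot)$ are absolute. Inputs of polynomial-time algorithms are rational.

## 2. The rounding problems

**Assumption 2.1.** The rounding grid is equidistant. Time is scaled so that its intervals are $[t-1,t]$, $t\in[N]$.

This assumption is in force throughout.

**Definition 2.2 (Feasible controls).** A *relaxed control* is a matrix $\alpha\in[0,1]^{N\times M}$ with row sums one. It is *binary* if all entries are $0$ or $1$. The integral control deviation is

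$$
d(\omega,\alpha):=\max_{t\in[N],\,i\in[M]}\Big|\sum_{k=1}^t(\omega_{k,i}-\alpha_{k,i})\Big|.
$$

A binary control $\omega$ is *$\theta$-feasible* if $d(\omega,\alpha)\le\theta$ and

$$
\omega_{t,i}=1\ \Rightarrow\ \alpha_{t,i}>0\qquad\text{for all } t\in[N],\ i\in[M].\tag{VC}
$$

**Definition 2.3 (Runs and switching costs).** A *switch* of $\omega$ is a pair of different consecutive rows. The number of *runs* $r(\omega)$ is the number of switches plus one. Given costs $\kappa_{ik}\in[1,\rho]$ for switching from $i$ to $k\ne i$, we denote by $C(\omega)$ the total cost of all switches.

Finding a $\theta$-feasible control is the problem (CIA-VC) of [4]. Minimizing $C$ among these controls is a case of their problem (DSC-CIA-VC). For $\rho=1$, the objective is the number of switches.

## 3. Calculating controls with tight deviation in linear time

We use directed graphs in which each edge has a value $x\in[0,1]$ and a cost $c$. An edge is *fractional* if $0<x<1$. Reversing it replaces $(x,c)$ by $(1-x,-c)$.

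To *cancel* a cycle of fractional edges, we orient it consistently in a direction of nonpositive total cost and raise all its values equally until one reaches $1$. This preserves net inflows and does not increase the cost.

**Lemma 3.1** (cf. [8]). *Consider a forest on $n$ vertices and a further vertex $s$ with at most one edge to each of them. In $\mathcal O(n)$ operations one can cancel cycles until the fractional edges form a forest.*

*Proof.* Ignore nonfractional edges, root each tree, and process the vertices from the leaves upward. We maintain the following invariant. After $u$ is processed, there is at most one fractional path from $s$ to $u$ through the subtree of $u$. We store this path, oriented away from $s$, with its cost and its smallest and largest value.

The candidate paths at $u$ are the edge from $s$, if present, and the stored paths of the children, each extended by one edge. They are edge-disjoint. While two candidates $P,P'$ remain, name them so that $P$ is not more expensive than $P'$. Raise $P$ and lower $P'$ by

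$$
\min\{1-\max_Px,\ \min_{P'}x\}.
$$

This cancels a cycle. Discard each of the two paths that now contains a nonfractional edge. At least one is discarded, so the invariant is eventually established at $u$.

Each path carries a running offset, and each of its edges stores its value relative to that offset. Extensions and cancellations then take constant time. Actual values are written back when a path is discarded or the traversal ends. Every edge joins at most one path, so the total work is $\mathcal O(n)$.

A remaining fractional cycle would give two fractional paths from $s$ to its highest tree vertex, contrary to the invariant. ∎

**Proposition 3.2.** *Let $\beta$ be a relaxed control and $c\in\mathbb R^{N\times M}$. Put $B_{t,i}=\sum_{k\le t}\beta_{k,i}$. In $\mathcal O(NM)$ arithmetic operations one can compute a binary control $\omega$, supported in the support of $\beta$, such that*

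$$
\lfloor B_{t,i}\rfloor\le\sum_{k\le t}\omega_{k,i}\le\lceil B_{t,i}\rceil\quad\text{for all }t,i,
\qquad
\sum_{t,i}c_{t,i}\omega_{t,i}\le\sum_{t,i}c_{t,i}\beta_{t,i}.
$$

*Proof.* Take vertices $s_1,\dots,s_{N+1}$ and $(t,i)$ for $t\in[N]$, $i\in[M]$. The arc $s_t\to(t,i)$ carries flow $\beta_{t,i}$ at cost $c_{t,i}$. The arc $(t,i)\to(t+1,i)$ carries flow $B_{t,i}$ at cost zero, where $(N+1,i)$ stands for $s_{N+1}$.

Give each arc the fractional part of its flow as its value. The net inflow of values at every vertex is an integer. This remains true under reversals, cancellations and deletions of nonfractional edges. It suffices to cancel cycles until no fractional edge remains.

We insert the graph in stages. In stage $t\in[N]$, first add the *terminals* $(t,i)$ with their arcs from $(t-1,i)$, if $t>1$. This creates no cycle. Then add $s_t$ with its arcs, apply Lemma 3.1, and delete nonfractional edges and isolated nonterminal vertices.

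Every vertex other than the current terminals has now had all its arcs inserted. By integrality of its net inflow, it is not a leaf. If it has degree two, orient its edges consecutively. Their values are then equal, and all later cancellations treat them alike. We replace them by one edge with the sum of their costs and record the replacement.

The resulting forest has at most $2M$ vertices, because every nonterminal has degree at least three. Hence each stage takes $\mathcal O(M)$ operations.

Finally, add $s_{N+1}$ and apply Lemma 3.1. The fractional edges now form a forest without leaves, so there are none. Undoing the recorded replacements yields an integral flow, and $\omega_{t,i}$ is its value on $s_t\to(t,i)$. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\alpha$ be a relaxed control. In $\mathcal O(NM)$ arithmetic operations one can deterministically compute a binary control $\omega$ satisfying (VC) and $d(\omega,\alpha)<1$, such that*

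$$
r(\omega)\le(1+4\theta)\,r(\omega^*)
$$

*for every $\theta\ge0$ and every binary control $\omega^*$ with $d(\omega^*,\alpha)\le\theta$. In particular, $\omega$ has at most five times as many runs as any $1$-feasible control.*

*Proof.* Identify binary controls with sequences $b\in[M]^N$, and choose $b$ minimizing

$$
F(b):=r(b)+2\sum_{t=1}^N(1-\alpha_{t,b_t}).
$$

This takes $\mathcal O(NM)$ operations by the dynamic program

$$
F_0(i)=1,\qquad F_t(i)=2(1-\alpha_{t,i})+\min\{F_{t-1}(i),\,1+\min_kF_{t-1}(k)\}.
$$

Apply Proposition 3.2 to $\alpha$, with $c_{t,i}=0$ for $i=b_t$ and $c_{t,i}=1$ otherwise. The result $\omega$ satisfies (VC) and $d(\omega,\alpha)<1$. It differs from $b$ in at most $\sum_t(1-\alpha_{t,b_t})$ rows. Changing one row creates at most two runs, so $r(\omega)\le F(b)$.

During a run of $\omega^*$ on control $i$, the signed deviation of $i$ grows by the sum of $1-\alpha_{t,i}$ over the run. This sum is therefore at most $2\theta$. Hence $F(b)\le F(\omega^*)\le(1+4\theta)r(\omega^*)$. ∎

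## 4. Rounding mixtures of trajectories

To remove the dependence on $\theta$, we first allow switches at arbitrary real times.

**Definition 4.1 (Mixtures and schedules).** A *trajectory* is a continuous piecewise linear function $Z:[0,N]\to\mathbb R$ with $Z(0)=0$ and slopes in $\{0,1\}$. Its *runs* are its maximal intervals of slope one.

A *mixture* consists of finitely supported random trajectories $Z_1,\dots,Z_M$ whose means $X_i=\mathbb EZ_i$ satisfy $\sum_iX_i(t)=t$. Let $S_i$ be the expected number of runs of $Z_i$, and put $S=\sum_iS_i\ge1$.

A *schedule* partitions $[0,N]$ into finitely many intervals and gives each to a control. Let $Y_i(t)$ be the time given to $i$ in $[0,t]$. The schedule *follows* the mixture if, for all $i$:

- **(F1)** $\min Z_i(t)\le Y_i(t)\le\max Z_i(t)$ for all $t$, with the extrema taken over the support of $Z_i$;
- **(F2)** the time given to $i$ is covered by runs of trajectories in the support of $Z_i$.

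We will construct such a schedule with $\mathcal O(S)$ intervals. Note that every conditional mean of $Z_i$ lies between the two bounds in (F1).

### 4.1. Epochs and accounts

Fix $\eta=1/320$ and $\varepsilon=4\eta=1/80$.

We use the following *cutting rule* twice. Given finitely many weighted points of total weight $W$ and a threshold $h>0$, scan from left to right. Cut at a point whenever the weight collected since the last cut exceeds $h$. This makes at most $W/h$ cuts and leaves weight at most $h$ in the interior of each part.

For control $i$, weight the endpoints of each run by the probability of its trajectory, and apply the rule with threshold $\eta$. The parts are the *epochs* of $i$. Call $i$ *minor* if $2S_i\le\eta$, and *major* otherwise. A minor control has one epoch. A major control has at most $4S_i/\eta$ epochs, so the major controls have $\mathcal O(S)$ epochs in total.

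On a given epoch, let $p_0$ and $p_1$ be the probabilities that $Z_i$ has slope $0$ throughout and slope $1$ throughout. Then $q:=1-p_0-p_1\le\eta$. The epoch is

- *rare* if $p_1\le3\eta$, in which case $p_0\ge1-\varepsilon$;
- *dominant* if $p_0\le3\eta$, in which case $p_1\ge1-\varepsilon$;
- *mixed* otherwise, in which case $p_0p_1\ge3\eta(1-\eta)/2\ge q$.

The epoch of a minor control is rare. Dominant epochs of different controls do not overlap, because the slopes of the $X_i$ sum to one.

**Lemma 4.2.** *A mixed epoch of $i$ can be cut into at most three parts $[a,b]$ with the following property. Every nondecreasing $1$-Lipschitz function $Y$ that agrees with $X_i$ at $a$ and $b$ satisfies the bounds in (F1) on $[a,b]$.*

*Proof.* On the epoch, write

$$
X:=X_i=p_0z+p_1R+qQ.
$$

Here the constant $z$, the line $R$ of slope one and the nondecreasing function $Q$ are the three conditional means. The last term is absent if $q=0$.

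The function $X-z$ is nondecreasing, and $R-X$ increases at rate at least $p_0$. Cut the epoch so that neither changes sign on a part. For a part $[a,b]$ with $a<b$, there are four cases.

If $R\le X\le z$, then $R(t)\le X(b)-(b-t)\le Y(t)\le X(b)\le z$.

If $z\le X\le R$, then $z\le X(a)\le Y(t)\le X(a)+(t-a)\le R(t)$.

If $X\le z$ and $X\le R$, then $Y\le z$, and

$$
q\,(X(b)-Q(b))\ge p_1(R(b)-X(b))\ge p_0p_1(b-a).
$$

Thus $q>0$. Since $q\le p_0p_1$, we get $Q(t)\le Q(b)\le X(b)-(b-a)\le Y(t)$.

If $X\ge z$ and $X\ge R$, then $Y\ge z$, and

$$
q\,(Q(a)-X(a))\ge p_1(X(a)-R(a))\ge p_0p_1(b-a).
$$

Hence $Q(t)\ge Q(a)\ge X(a)+(b-a)\ge Y(t)$. ∎

We record the time to be distributed in *accounts*. An account holds *pieces* $P$, each consisting of an interval $J_P$ of positive length and a weight $y_P>0$. Its *mass* is $\sum_Py_P|J_P|$. The *density* of a family of pieces is $\sum_Py_P\mathbf 1_{J_P}$.

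Each part of a mixed epoch has one account. Its pieces are the runs of the trajectories of $Z_i$, intersected with the part and weighted by their probabilities.

Now let $[a,b]$ be a rare or a dominant epoch. Put $V(t)=Z_i(t)$ in the rare case and $V(t)=t-Z_i(t)$ in the dominant case. Call $V$ *exceptional* if it is not constant on $[a,b]$. This has probability at most $\varepsilon$. Let $z$ be the mean value of $V$ on $[a,b]$, conditional on $V$ being constant there.

The epoch has two accounts, each equipped with a *gauge* $g$ and with *tails* $T(t)$ for $t\in[a,b]$.

- The pieces of the *lower account* are the maximal subintervals on which an exceptional $V$ has slope one and $V\le z$. Put $g(t)=\max(z-V(t))_+$ and $T(t)=[t,b]$.
- The pieces of the *upper account* are defined likewise with $V\ge z$. Put $g(t)=\max(V(t)-z)_+$ and $T(t)=[a,t]$.

Weights are again probabilities. The maxima range over the exceptional trajectories and are zero if there are none.

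Each gauge is $1$-Lipschitz and satisfies $g(s)\le g(t)$ for $s\in T(t)$. The pieces of a single trajectory occupy at most $g(t)$ time in $T(t)$. Consequently, for the pieces of an account with gauge $g$,

$$
|J_P\cap T(t)|\le g(t),\qquad \sum_Py_P\,|J_P\cap T(t)|\le\varepsilon g(t).\tag{4.1}
$$

**Lemma 4.3.** *Suppose that a schedule comes with a set $\Omega_A$ for each account $A$, contained in the epoch or part of $A$. In a rare or mixed epoch of $i$, let the sets of its accounts partition the time given to $i$. In a dominant epoch of $i$, let them partition the time not given to $i$.*

*Then (F1) holds, provided that $|\Omega_A|$ equals the mass of $A$ for all accounts of major controls, and that every account with a gauge satisfies*

$$
|\Omega_A\cap T(t)|+\varepsilon\min g\le g(t)\qquad\text{for all $t$ in its epoch}.\tag{4.2}
$$

*Proof.* For a minor control, $z=0$ and the lower gauge vanishes. Thus (4.2) gives $0\le Y_i(t)\le\max Z_i(t)$, and the zero trajectory is in the support.

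For a major control, the mass conditions give $Y_i=X_i$ at the ends of all epochs and parts. Lemma 4.2 handles the mixed epochs.

In a rare or dominant epoch $[a,b]$, mark the lower and upper accounts by $-$ and $+$. Let $D(t)$ and $U(t)$ be the expectations of $(z-V(t))_+$ and $(V(t)-z)_+$, each multiplied by the indicator that $V$ is exceptional. Then $\mathbb EV=z-D+U$, and the lower mass is $D(a)-D(b)$. The scheduled counterpart of $V$, namely $Y_i(t)$ or $t-Y_i(t)$, therefore equals

$$
z-\big(D(b)+|\Omega_-\cap[t,b]|\big)+\big(U(a)+|\Omega_+\cap[a,t]|\big).
$$

We have $D(b)\le\varepsilon\min g_-$ and $U(a)\le\varepsilon\min g_+$. By (4.2), the displayed value lies in $[z-g_-(t),\,z+g_+(t)]$, which is contained in $[\min V(t),\max V(t)]$. ∎

### 4.2. Aligning the pieces

Outside the dominant epochs, the pieces have density one. Inside a dominant epoch, its own pieces describe the time that its control leaves free. They have the same density as the pieces of all other controls together, and this density is at most $\varepsilon$.

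**Lemma 4.4.** *In polynomial time one can cut the complement of the dominant epochs into $\mathcal O(S)$ intervals, called* blocks, *and replace the pieces by a family of total weight $\mathcal O(S)$ with the following properties.*

*a) Each account keeps its density, and its new pieces are subintervals of its old pieces. In particular, (4.1) remains valid.*

*b) Every piece lies in a block or in a dominant epoch. In a block it belongs to one account. In a dominant epoch it belongs to two: an account of that epoch and an account of another control.*

*c) Call a piece* long *if its interval is a block, and* short *otherwise. Each account has at most one long piece per block, and the short pieces have density at most $1/8$.*

*Proof.* A trajectory with $r$ runs has at most $2r+1$ maximal intervals of constant slope. Forming the pieces adds at most three cuts per epoch. A major control therefore contributes weight $\mathcal O(S_i)$, and a minor control contributes $S_i$.

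Cut all pieces at the ends of the dominant epochs. Densities are bounded, so this adds weight $\mathcal O(S)$.

Inside a dominant epoch, pair its own pieces with those of the other controls as follows. Since the two families have equal densities, both contain a piece starting at the leftmost remaining endpoint. Choose one such piece from each. Let $y$ be the smaller weight and $J$ the shorter interval. Output $(J,y)$ as a piece of both accounts, subtract $y$ from both weights, and return the remainder of the longer interval to its family with weight $y$.

The densities remain equal, and the remaining total weight drops by at least $y$. Thus the output weight is at most the input weight. We merge pieces with identical intervals and accounts throughout. No new endpoints arise, and each step exhausts a piece starting at the leftmost endpoint without creating another one there. The number of steps is therefore polynomial.

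Outside the dominant epochs, apply the cutting rule with threshold $1/8$ to the weighted endpoints of the pieces. This yields $\mathcal O(S)$ blocks. Cutting the pieces at their boundaries adds weight $\mathcal O(S)$. Every short piece in a block has an endpoint in its interior, so these pieces have total weight at most $1/8$. Finally, merge long pieces with the same account and block. ∎

### 4.3. Selecting few pieces

Give each piece a *home* $I_P$. A long piece has its block as its home. A short piece has a dyadic home in the middle half of $J_P$ with

$$
|J_P|/8<|I_P|\le|J_P|/4.
$$

Such a home exists because the middle half is at least twice as long.

If $P$ belongs to an account with gauge $g$, define its *level* in that account as

$$
\lambda:=\max\{|I_P|,\ \min_{I_P}g\}.
$$

For a short piece, (4.1) gives $\min_{I_P}g\ge|J_P|/4\ge|I_P|$, and so $\lambda=\min_{I_P}g$. For every piece, $|J_P|\le4\lambda$, and hence

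$$
g\le5\lambda\quad\text{on }J_P.\tag{4.3}
$$

The pieces of the account with $2^k\le\lambda<2^{k+1}$ form its *class* $k\in\mathbb Z$.

We seek amounts $a_P\ge0$ subject to the following constraints.

- **(L1)** In each account of a major control, the amounts sum to the mass.
- **(L2)** In each block $B$, all amounts sum to $|B|$, and those of short pieces sum to at most $|B|/4$.
- **(L3)** For each home $I$ of a short piece, the amounts of short pieces with $I_P\subseteq I$ sum to at most $|I|$.
- **(L4)** In class $k$ of any account with a gauge, the amounts sum to at most $2^k/8$.

**Lemma 4.5.** *A solution of (L1)–(L4) with $\mathcal O(S)$ positive amounts can be computed in polynomial time.*

*Proof.* We first check that $a_P=y_P|J_P|$ is feasible. Constraints (L1) and (L2) follow from Lemma 4.4. For (L3), use $|J_P|<8|I_P|$ and the density bound $1/8$. By (4.3), the pieces in a nonempty class $k$ lie in the set $\{g\le10\cdot2^k\}$, which is a tail. By (4.1), their amounts sum to at most $10\varepsilon2^k=2^k/8$. This proves (L4).

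Compute a vertex of the feasible polytope minimizing

$$
\Gamma:=\sum_P\frac{a_P}{|I_P|}.
$$

The feasible point above shows that $\Gamma\le8\sum_Py_P=\mathcal O(S)$. At a vertex, the number of positive amounts is at most the number of tight constraints in (L1)–(L4). There are $\mathcal O(S)$ constraints of the first two kinds.

A tight class $k$ contributes at least $1/16$ to $\Gamma$, since its homes are shorter than $2^{k+1}$. Each piece belongs to at most two classes. Hence at most $32\Gamma$ constraints (L4) are tight.

The tight intervals in (L3) form a forest under inclusion. Let $I$ be one with at most one child. A dyadic child has length at most $|I|/2$. The short pieces with homes in $I$ but not in a child therefore have total amount at least $|I|/2$, and they contribute at least $1/2$ to $\Gamma$. These sets of pieces are disjoint for different $I$. So at most $2\Gamma$ tight intervals have at most one child. The others are no more numerous than the leaves, which gives at most $4\Gamma$ in total. ∎

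### 4.4. Placing the pieces

**Theorem 4.6.** *Given an explicitly listed rational mixture, one can compute in polynomial time a schedule with $\mathcal O(S)$ intervals that follows it.*

*Proof.* Take the amounts from Lemma 4.5 and discard pieces of amount zero. We construct disjoint sets $\Omega_P\subseteq I_P$ of measure $a_P$. The set $\Omega_A$ is their union over the pieces of $A$.

*Short pieces.* Process them in order of nondecreasing home length. Give $P$ the leftmost $a_P$ units of free time in $I_P$. Every earlier home overlapping $I_P$ is contained in it, so (L3) guarantees enough room. Each piece introduces at most two new breakpoints: the left end of its home and the point where it stops.

In a dominant epoch, $\Omega_P$ goes to the control of the second account in Lemma 4.4 b). All remaining time goes to the control of the epoch.

*Long pieces.* In a block $B$, their amounts add up to the remaining free time by (L2). For a long piece whose account has a gauge, put $\gamma_P=\min_Bg$. Call it *critical* if $a_P>\gamma_P/2$. Since (L4) gives $a_P\le\max\{|B|,\gamma_P\}/8$, every critical piece has $a_P\le|B|/8$.

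Among the critical pieces of lower accounts, choose $P^-$ with the largest $\gamma_P$. Choose $P^+$ likewise among those of upper accounts. Fill the free time of $B$ from left to right in the following order, omitting $P^-$ or $P^+$ if it does not exist:

1. $\gamma_{P^+}/2$ units of $P^+$;
2. all but $\gamma_{P^-}/2$ units of $P^-$;
3. the other long pieces, one after another;
4. the rest of $P^+$;
5. the rest of $P^-$.

Each long piece introduces at most two breakpoints. In a block, every set goes to the control of its account.

The schedule has $\mathcal O(S)$ intervals. It satisfies (F2), because pieces of rare and mixed epochs lie in runs, and each dominant epoch is itself contained in a run. By (L1) and Lemma 4.3, it remains to verify (4.2).

*Verification.* We treat a lower account $A$. Upper accounts are symmetric under reversal of time. Write $H(t)$ for the left side of (4.2).

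A short piece whose home meets $T(t)$ has level at most $g(t)$. By (4.1), so does a long piece whose block lies in $T(t)$. By (L4), these pieces and the term $\varepsilon\min g$ together contribute at most

$$
\sum_{k:\,2^k\le g(t)}\frac{2^k}{8}+\varepsilon g(t)\le\frac{g(t)}3\tag{4.4}
$$

to $H(t)$. Only one further piece can contribute, namely a long piece $P$ whose block $B=[u,w]$ contains $t$ in its interior. Note that $\gamma_P=g(w)\le g(t)$, and that $w-t\le g(t)$ by (4.1).

If $P$ is not critical, it contributes at most $\gamma_P/2\le g(t)/2$, and (4.2) follows.

Suppose that $P=P^-$. Short pieces take at most $|B|/4$ time, and items 1 and 2 take at most $|B|/8$ each. Thus item 2 lies in the first half of $B$. For $t$ in the second half, $P$ contributes at most $\gamma_P/2\le g(t)/2$. For $t$ in the first half, it contributes at most $|B|/8\le g(t)/4$. Again (4.2) follows.

Finally, let $P\ne P^-$ be critical. All of $\Omega_P$ precedes item 5, whose measure is at least $\gamma_P/2$. Hence $\Omega_P$ lies to the left of $e:=w-\gamma_P/2\in B$. For $t\ge e$, estimate (4.4) suffices. It also gives $H(e)\le g(e)/3\le\gamma_P/2$, because $g$ is $1$-Lipschitz. For $t<e$ we conclude that

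$$
H(t)\le(e-t)+H(e)\le w-t\le g(t).\qquad∎
$$

## 5. Solving rounding problems with switching costs approximately

We obtain a mixture from a linear program in which each control obeys its own constraints exactly. Proposition 3.2 then moves the switches of the rounded schedule back to the grid.

**Theorem 5.1.** *Let Assumption 2.1 hold. Let sets $\mathcal A_t\subseteq[M]$ and integers $\ell_{t,i},u_{t,i}$ be given. Call a binary control* admissible *if row $t$ selects a control in $\mathcal A_t$ and*

$$
\ell_{t,i}\le\sum_{k\le t}\omega_{k,i}\le u_{t,i}\qquad\text{for all }t\in[N],\ i\in[M].
$$

*There are an absolute constant $K$ and a deterministic polynomial-time algorithm that either correctly reports that no admissible control exists, or returns one with at most $K$ times the minimal number of switches.*

*Proof.* First test the $M$ constant controls, and return one if it is admissible. We may then assume that every admissible control has a switch.

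For each $i$, build a layered acyclic graph with source $(0,0,0)$. Its other vertices are the triples $(t,p,b)$ with $t\in[N]$, $b\in\{0,1\}$ and $p\in\{0,\dots,t\}\cap[\ell_{t,i},u_{t,i}]$. Its arcs are

$$
(t-1,p,b)\to(t,p+b',b'),
$$

where $b'=1$ is permitted only if $i\in\mathcal A_t$. An arc costs one if $b=0$ and $b'=1$, and zero otherwise. Paths from the source to layer $N$ correspond to the trajectories with integral breakpoints that obey the constraints of $i$. The cost of a path is its number of runs.

Send one unit of flow to layer $N$ in each graph. For every $t$, require that the flow into vertices $(t,p,1)$, summed over all $p$ and all graphs, equals one. Minimizing the total cost is a linear program of polynomial size.

Every admissible control $\omega^*$ gives a solution of cost $r(\omega^*)$. If the program is infeasible, we report infeasibility. Otherwise, a path decomposition of an optimal solution is a mixture of polynomial size, and $S\le r(\omega^*)$ for every admissible $\omega^*$.

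Apply Theorem 4.6 and put $\beta_{t,i}=Y_i(t)-Y_i(t-1)$. By (F1), the prefix sums of $\beta$ obey the given bounds. By (F2), $\beta_{t,i}>0$ only if $i\in\mathcal A_t$. Since the bounds are integers, Proposition 3.2 rounds $\beta$ to an admissible control $\omega$.

A switch of $\omega$ between rows $t$ and $t+1$ requires a breakpoint of the schedule in $(t-1,t+1)$. Each breakpoint lies in at most two such intervals. Thus $\omega$ has $\mathcal O(S)$ switches. Finally, $r(\omega^*)$ is at most twice the number of switches of $\omega^*$. ∎

**Corollary 5.2.** *Let Assumption 2.1 hold, let $\alpha$ be a relaxed control, and let the switching costs lie in $[1,\rho]$. Whenever a $\theta$-feasible control exists, in particular for $\theta\ge1$, one can compute in polynomial time a $\theta$-feasible control $\omega$ with*

$$
C(\omega)\le K\rho\,\min\{C(\omega^*):\omega^*\text{ is $\theta$-feasible}\}.
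$$

*Proof.* Apply Theorem 5.1 with $\mathcal A_t=\{i:\alpha_{t,i}>0\}$ and

$$
\ell_{t,i}=\Big\lceil\sum_{k\le t}\alpha_{k,i}-\theta\Big\rceil,\qquad u_{t,i}=\Big\lfloor\sum_{k\le t}\alpha_{k,i}+\theta\Big\rfloor.
$$

Each switch costs between $1$ and $\rho$. Feasibility for $\theta\ge1$ follows from Theorem 3.3. ∎

**Remark 5.3.**

a) The tolerance may depend on the control and on time, with the same proof.

b) One may take for $\theta$ the smallest deviation attainable on the instance, computed by [4, Corollary 5.2]. The output then has optimal deviation, and its number of switches is within the factor $K$ of the minimum among such controls.

## 6. Limits of approximation

Both hardness results start from a system of $m$ triples on $n$ elements, in which each element $e$ lies in $d_e\ge1$ triples. We use two published facts.

- Deciding whether some of the triples form an exact cover is $\mathcal{NP}$-complete [6, Problem SP2].
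- There are constants $D$ and $\delta>0$ such that, for systems with all $d_e\le D$, it is $\mathcal{NP}$-hard to distinguish the existence of an exact cover from the case that at most $(1-\delta)n/3$ triples are pairwise disjoint [12].

**Theorem 6.1.** *Let Assumption 2.1 hold, let $M$ and $\theta\ge1$ be part of the input, and suppose that $\mathcal P\ne\mathcal{NP}$.*

*a) There is a constant $K_0>1$ such that the minimal number of switches of a $\theta$-feasible control cannot be approximated within $K_0$ in polynomial time.*

*b) Let $\rho$ also be part of the input. For any fixed $c,\tau>0$, the minimal switching cost cannot be approximated within $c\rho^{1-\tau}$ in polynomial time. This holds even for metric costs with values in $\{1,\rho\}$.*

*Proof.* We use one construction with integer parameters $R$ and $L$. There are a control $o$, a control $(e,r)$ for each element $e$ and each $r\in[R]$, and some auxiliary controls. Put $\theta=3mRL$.

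The grid begins with one *segment* per triple. A segment consists of $R$ *groups*. Group $r$ consists of three *slots* of $L$ grid intervals, one slot for each element $e$ of the triple. In that slot,

$$
\alpha_{t,o}=1/d_e,\qquad\alpha_{t,(e,r)}=1-1/d_e.
$$

Each segment is followed by one interval on which a separator control has weight one.

Next, each of the controls $j=o$ and $j=(e,r)$ gets a *closing phase* of $4\theta+1$ intervals with a private control $j'$. In the odd intervals of this phase, $\alpha_{t,j'}=1$. In the even intervals, $\alpha_{t,j}=\alpha_{t,j'}=1/2$. Thus $j$ accumulates relaxed mass $\theta$ there.

An exact cover yields a $\theta$-feasible control. Give the segments of the cover to $o$, all other slots to their controls $(e,r)$, and each closing phase to its private control. The deviation is at most $\theta$ during the segments, zero after the last one, and at most $\theta$ afterward. Call this the *cover control*.

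Conversely, consider any $\theta$-feasible control. Let $x_j$ count the activations of $j$ in its closing phase, and put $x=\sum_jx_j$. These activations are isolated, so they cause $2x$ switches. Let $k_{e,r}$ count the activations of $o$ in the slots of $(e,r)$. The deviation bounds at the final time give

$$
k_{e,r}\le L+x_{(e,r)},\qquad\sum_{e,r}k_{e,r}\ge nRL-x_o.\tag{6.1}
$$

Using $|v|=2v_+-v$, we obtain

$$
\sum_{e,r}|k_{e,r}-L|\le2x.\tag{6.2}
$$

*Part a).* Take a system with all $d_e\le D$ and $n$ divisible by three. Put $R=1$, $W=4m+n/3+1$ and $L=2W$. A cover control has $3m-2n/3$ runs in the segments, $m$ separator runs and $n+1$ closing runs, hence $W$ runs in total.

Suppose that at most $(1-\delta)n/3$ triples are disjoint, and consider a feasible control with at most $2W$ runs. Then $x<L$. By (6.1), each element has at most one slot entirely given to $o$.

A segment with $f$ such slots has at least $3-f+\mathbf 1_{f>0}$ runs, which is at least $3-\tfrac12f-\tfrac12\mathbf 1_{f=3}$. The numbers $f$ sum to at most $n$, and the triples with $f=3$ are disjoint. The segments therefore contain at least

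$$
3m-\frac n2-\frac{(1-\delta)n}{6}=3m-\frac{2n}3+\frac{\delta n}6
$$

runs. Thus every feasible control has at least $\min\{2W,\,W+\delta n/6\}$ runs. Since $m\le Dn/3$, this is a constant relative gap, also for the number of switches.

*Part b).* Put $R=L=\rho$. A switch costs $\rho$ if it involves $o$, and $1$ otherwise. These costs form a metric. A cover control has at most $3m\rho+m+n\rho$ switches, of which at most $2m$ involve $o$. Since $n\le3m$, it costs at most $9m\rho$.

Suppose that there is no exact cover, and fix a feasible control. Call $r\in[\rho]$ *broken* if a switch involving $o$ occurs inside some group with index $r$. If at least $\rho/2$ indices are broken, the cost is at least $\rho^2/2$.

For an unbroken index $r$, the control $o$ takes each group $r$ entirely or not at all. The corresponding triples are not an exact cover, so $|k_{e,r}-L|\ge L$ for some $e$. If at least $\rho/2$ indices are unbroken, (6.2) gives $2x\ge\rho^2/2$. The cost is again at least $\rho^2/2$.

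The gap is therefore at least $\rho/(18m)$. An integer $\rho>(18cm)^{1/\tau}$ of polynomial magnitude makes it exceed $c\rho^{1-\tau}$ and keeps the construction polynomial. ∎

## 7. Conclusion

On equidistant grids, rounding under vanishing constraints with the tight bound $\theta=1$ takes a linear number of arithmetic operations and comes with a factor-five guarantee on the number of runs. For every feasible tolerance, the number of switches can be approximated within a constant factor in polynomial time, with all constraints respected. For costs in $[1,\rho]$ the ratio is $\mathcal O(\rho)$, and its exponent is optimal unless $\mathcal P=\mathcal{NP}$. We have not determined the best constant for uniform costs, and we do not treat non-equidistant grids.
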